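# Learning Efficient Correlated Equilibria: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borowski, Marden and Shamma proposed a payoff-based learning rule driven by a common random signal, and stated that it selects an efficient coarse correlated equilibrium. Their theorem is false as stated: we give a counterexample to each of its two assertions. Changing two constants in the rule makes both assertions true, with no added hypothesis on the game. The proof is short and self-contained, and replaces resistance trees by one induction on level sets. For the unchanged rule and payoffs below 1, the same argument proves the second assertion and determines exactly when the first holds.

## I. Introduction

A distributed learning rule is judged by the behavior it produces in the long run. The task is hardest when each agent sees only its own actions and payoffs, and the designer wants an equilibrium of high welfare.

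Several rules for this setting let agents alternate between content and discontent moods. They have been used to reach pure Nash equilibria [12], efficient Nash equilibria [9], welfare-maximizing action profiles [8], and efficient correlated behavior in empirical frequency [7]. Borowski, Marden and Shamma [2] added a common random signal, so that the joint strategy at a single time can be correlated. Their Theorem 1 says that play concentrates on the best realizable coarse correlated equilibrium or, when none is realizable, on the welfare maximizers. Their proof, the only one we know of, uses resistance trees [11], which remain the standard tool for such rules [10].

The theorem cannot be proved in that form. Consider the game

| | L | R |
|---|---|---|
| **T** | 0.5, 0.9 | 0, 0 |
| **B** | 0, 0 | 0.6, 0.5 |

Its efficient equilibrium is (T,L). Suppose both agents experiment there at the same time. The row agent prefers (B,R) and keeps B, while the column agent returns to L. The rule leaves both content at (B,L), and one further experiment takes them to (B,R). This route is, up to a constant, as likely as any route out of (B,R). The inefficient equilibrium therefore keeps a fixed share of the time, however rare experiments become. A separate failure occurs when payoffs can equal 1.

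We prove these failures, and then prove both conclusions of [2] for the rule with two constants changed. The proof needs no unperturbed process, classification of its recurrent classes, table of resistances, or spanning trees. Its only outside ingredients are Hoeffding's inequality and basic facts about finite Markov chains.

Several ideas are borrowed. The rule and its signal-based strategies are from [2]. The spread of discontent through interdependence, and the cost $1-U_i$ of making agent $i$ content, come from [12], [8] and [2]. Balancing orders of magnitude across cuts goes back to Connors and Kumar [4]. Discounting a transition by the cost of leaving its starting state is related to Ellison's modified coradius [5] and to the time rescaling in [1]. What we add is the counterexamples, the repair, and a capped potential that reduces the analysis to a single induction.

Our statements about the original rule concern the arXiv version [2]. We have not examined the text of the journal version [3].

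## II. Background

A finite game has agents $N=\{1,\dots,n\}$, action sets $\mathcal A_i$, and payoffs $U_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. A distribution on $\mathcal A$ is a *coarse correlated equilibrium* (CCE) if no agent can raise its expected payoff by switching to a fixed action. The game is played repeatedly. At each time the agents observe a common signal, drawn uniformly from $[0,1]$ and independently of the past.

We analyze play through a Markov chain $P$ on a finite set $X$. For any stationary distribution $\mu$ and any $Y\subseteq X$, the flow out of $Y$ equals the flow into $Y$:

$$\sum_{x\in Y,\;y\notin Y}\mu(x)P(x,y)=\sum_{x\notin Y,\;y\in Y}\mu(x)P(x,y).\tag{1}$$

This follows by summing $\mu=\mu P$ over $Y$ and cancelling the terms internal to $Y$.

## III. The Learning Rule and Its Long-Run Behavior

### A. Preliminaries

Fix an integer $\Omega\ge1$ and let $S_i=\bigcup_{\omega=1}^{\Omega}\mathcal A_i^{\omega}$. The strategy $(a_i^1,\dots,a_i^\omega)$ cuts $[0,1]$ into $\omega$ equal intervals and plays $a_i^k$ when the signal lies in the $k$-th. Actions are identified with strategies of length one.

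A profile $s\in S=\prod_iS_i$ induces a distribution $q(s)$ on $\mathcal A$. Write $U_i(s)$ for the expected payoff under $q(s)$, and $W(s)=\sum_iU_i(s)$ for the welfare. The *equilibria* are the profiles in

$$\mathcal E=\{s:q(s)\text{ is a CCE}\}=\{s:U_i(a_i,s_{-i})\le U_i(s)\text{ for all }i,a_i\}.$$

An equilibrium is *efficient* if it maximizes $W$ over $\mathcal E$.

### B. Informal algorithm description

Each agent holds a baseline strategy and a mood. In every period it measures its baseline, possibly tries another strategy, and then decides which to keep. Content agents seldom try anything new, and discontent agents search at random. A loss of payoff produces discontent, and a high payoff makes contentment more likely to return.

### C. Formal algorithm description

The parameters are $\varepsilon\in(0,1)$, $c>n$, $d>c$ and $\kappa\in(0,1]$. **The rule of [2] is the case $d=2c$, $\kappa=1$.** As in the theorem of [2], the comparison tolerance equals $\varepsilon$.

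A period has three phases, each of $\bar p=\lceil\varepsilon^{-(nc+1)}\rceil$ time steps. Agent $i$ plays $s_i^b$, $s_i^t$ and $s_i^a$ in these phases, and records the average payoffs $u_i^b$, $u_i^t$ and $u_i^a$. Private random choices are independent.

**Agent dynamics.**

- *Evaluation.* The agent plays its baseline $s_i^b$.
- *Trial.* A discontent agent draws $s_i^t$ uniformly from $S_i$. A content agent sets $s_i^t=s_i^b$ with probability $1-\varepsilon^c$, and otherwise draws $s_i^t$ uniformly from $\mathcal A_i$. We say it *experiments* if it is content and $s_i^t\ne s_i^b$.
- *Acceptance.* A discontent agent sets $s_i^a=s_i^t$. A content agent sets $s_i^a=s_i^t$ if $u_i^t>u_i^b+\varepsilon$, and $s_i^a=s_i^b$ otherwise.

**State dynamics.** The next baseline is $s_i^a$, and moods change as follows.

- A content agent that did not experiment becomes discontent if $u_i^a<u_i^b-\varepsilon$. Otherwise it becomes discontent *spontaneously* with probability $\varepsilon^d$.
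- An agent that experimented stays content.
- A discontent agent becomes content with probability $\kappa\,\varepsilon^{1-u_i^a}$.

The baselines and moods at the starts of the periods form a Markov chain $P$ on $X=\prod_i(S_i\times\{C,D\})$. The *profile* of a state is its list of baselines. A state is *settled* if every agent is content. It is an *equilibrium state* if it is settled and its profile lies in $\mathcal E$.

### D. Main Result

**Definition 1** ([12], [2]). A game is *interdependent* if, for every $a\in\mathcal A$ and every nonempty $J\subsetneq N$, there are $i\notin J$ and $a_J'$ with $U_i(a_J',a_{-J})\ne U_i(a)$.

Let $s(t)$ be the profile in use at time $t$. The rule *selects* a set $S'\subseteq S$ if, for every $p<1$ and every sufficiently small $\varepsilon$, we have $\Pr[s(t)\in S']>p$ for all sufficiently large $t$, from any initial state. Theorem 1 of [2] makes two assertions about interdependent games:

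- **(A)** If $\mathcal E\ne\emptyset$, the rule selects the efficient equilibria.
- **(B)** If $\mathcal E=\emptyset$, the rule selects $\arg\max_S W$.

**Theorem 1.** *Consider any finite interdependent game, any $\Omega\ge1$ and any $c>n$. Let $c+n<d\le2c$, and assume that $\kappa<1$ or that all payoffs are below 1. Then:*

1. *If $\mathcal E\neq\emptyset$, the rule selects $\mathcal E$. If also $d<2c$, then (A) holds.*
2. *(B) holds.*

In particular, the choice $d=(3c+n)/2$, $\kappa=1/2$ gives both (A) and (B) for every interdependent game with payoffs in $[0,1]$. Theorem 1 is proved in Appendix B.

The original rule has $d=2c$, so it remains to say which equilibria it visits. Define a directed graph on $S$ as follows. Put $k(s)=2$ for $s\in\mathcal E$ and $k(s)=1$ otherwise. Let a set $K$ of at most $k(s)$ agents try actions $a_i\ne s_i$. Form $s'$ from $s$ by adopting $a_i$ for exactly those $i\in K$ with $U_i(a_K,s_{-K})>U_i(s)$. Draw an arc $s\to s'$ if $U_j(s')\ge U_j(s)$ for all $j\notin K$.

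Call a profile *reachable* if some directed path, possibly of length zero, leads to it from an efficient equilibrium.

**Theorem 2.** *Let $d=2c$ and $\kappa=1$. Consider an interdependent game with all payoffs below 1 and $\mathcal E\neq\emptyset$. As $\varepsilon\to0$, each equilibrium state with a reachable profile has stationary probability bounded away from zero, and every other state has stationary probability tending to zero. Hence (A) holds if and only if every reachable equilibrium is efficient.*

Theorem 2 is proved in Appendix C. It is not needed for Theorem 1.

### E. Illustrative Examples

The next two examples refute (A) and (B) for the rule of [2]. They also show that changing only one of the two constants is not enough.

In both games there are two agents, and the claimed outcome is a single action profile. Let $X^*$ be the set of settled states whose profile plays that outcome at every signal, and take $\varepsilon<0.1$.

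A period that starts outside $X^*$ uses a profile other than the claimed one in its trial phase with probability at least $1/2$. Indeed, a discontent agent draws a strategy that always plays its prescribed action with probability at most $1/2$. If both agents are content, then with probability at least $1/2$ neither experiments.

Suppose the claimed bound holds with a given $p$. Then all late periods start in $X^*$ with probability at least $2p-1$. The time averages of the distributions of a finite Markov chain converge to a stationary distribution, so some stationary $\mu$ satisfies

$$\mu(X^*)\ge2p-1.\tag{2}$$

**Example 1** (*(A) fails when $d=2c$, for every $\Omega$, $c$ and $\kappa$*). Take the game in the Introduction, which is interdependent. The point mass on (T,L) is a CCE, and it is the only distribution of maximal welfare.

Let $Y_1=X^*$, $Y_2$ and $Y_3$ be the sets of settled states that always play (T,L), (B,L) and (B,R), respectively. In periods starting from these sets, all strategies used are constant, so payoffs are measured exactly.

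- From $Y_1$, the agents experiment with B and R together with probability $\varepsilon^{2c}/4$. Only the row agent keeps its trial. Both stay content because both experimented, so the chain enters $Y_2$.
- Leaving $Y_2$ requires an experiment or spontaneous discontent, and so has probability at most $3\varepsilon^c$.
- From $Y_2$, with probability at least $\varepsilon^c/3$, the column agent alone experiments with R and there is no spontaneous discontent. Both payoffs rise, and the chain enters $Y_3$.
- In $Y_3$ a lone experiment is rejected. Leaving requires two experiments or spontaneous discontent, and so has probability at most $3\varepsilon^{2c}$.

Applying (1) to $Y_2$ and to $Y_3$ gives

$$3\varepsilon^c\mu(Y_2)\ge\tfrac14\varepsilon^{2c}\mu(Y_1),\qquad 3\varepsilon^{2c}\mu(Y_3)\ge\tfrac13\varepsilon^{c}\mu(Y_2).$$

Thus $\mu(Y_3)\ge\mu(Y_1)/108$, and $\mu(X^*)\le108/109$. This contradicts (2) with $p=0.996$, for every $\varepsilon<0.1$.

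The faulty step in [2] is the lower bound in its Lemma 3. That bound charges the edge leaving the all-discontent class according to the welfare of the root of the tree. In this game, a tree rooted at (B,R) can instead send that edge to (T,L) and continue through (B,L) at no extra cost.

**Example 2** (*(B) fails when $\kappa=1$, for every $c$ and $d$*). Let $\Omega=1$ and take the game

| | L | M | R |
|---|---|---|---|
| **T** | 1, 0 | 0, 1 | 1, 0 |
| **M** | 0, 1 | 1, 0 | 1, 0 |
| **B** | 0, 1 | 0, 1 | 0.75, 0.75 |

It is interdependent and has no pure Nash equilibrium, so $\mathcal E=\emptyset$. Its only welfare maximizer is (B,R).

Let $Y$ be the set of states in which some content agent has baseline payoff 1. That agent cannot improve, so it keeps its action. The next profile is therefore not (B,R), and some agent receives 1 there.

If the same agent receives 1, it stays content unless it becomes discontent spontaneously. If the other agent receives 1, that agent has changed its action. Either it experimented and stays content, or it was discontent and becomes content with probability $\varepsilon^0=1$. So the chain leaves $Y$ with probability at most $\varepsilon^d$.

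From $X^*$, a lone experiment with T leads into $Y$, and it has probability at least $\varepsilon^c/4$. By (1), $\mu(X^*)\le4\varepsilon^{d-c}\to0$. This contradicts (2) for every $p>1/2$ once $\varepsilon$ is small.

## IV. Conclusion

The rule of [2] does not always select efficient outcomes. Simultaneous experiments can carry content agents from a better equilibrium to a worse one, and payoffs equal to 1 can keep discontent from spreading. Both defects disappear if spontaneous discontent is more frequent than double experiments and the return to contentment is never certain. The intended guarantee then holds for every interdependent game.

## Appendix

We write $f\lesssim g$ if $f\le Cg$ for all small $\varepsilon$, with $C$ independent of $\varepsilon$. We write $f\asymp g$ if $f\lesssim g$ and $g\lesssim f$.

### A. Background: Balance Across Level Sets

Let $P$ be a transition matrix on a finite set $X$, and let $\mu$ be a stationary distribution, both depending on $\varepsilon$. Fix a set $\mathcal D\subseteq X$ and functions $h,V:X\to[0,\infty)$ that vanish on $\mathcal D$. None of these three depends on $\varepsilon$. Call a transition $x\to y$ *likely* if $P(x,y)\gtrsim\varepsilon^{h(x)}$.

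**Lemma 1.** *Suppose that*

- *(H1) $1-P(x,x)\lesssim\varepsilon^{h(x)}$ for all $x$;*
- *(H2) from every state, a path of likely transitions leads to $\mathcal D$;*
- *(H3) $P(x,y)\lesssim\varepsilon^{h(x)+V(y)-V(x)}$ whenever $V(y)>V(x)$.*

*Then $\mu(x)\lesssim\mu(\mathcal D)\,\varepsilon^{V(x)-h(x)}$ for all $x$.*

*Proof.* Put $\nu(x)=\mu(x)\varepsilon^{h(x)}$. For $x\ne y$, equation (1) with $Y=\{y\}$ and (H1) give $\mu(x)P(x,y)\lesssim\nu(y)$. Hence

$$\nu(x)\lesssim\nu(y)\quad\text{if a path of likely transitions leads from }x\text{ to }y.\tag{3}$$

We show $\nu(x)\lesssim\mu(\mathcal D)\varepsilon^{V(x)}$ by induction over the finitely many values of $V$. For $V(x)=0$, this follows from (H2) and (3).

Now let $V(x)=\theta>0$, and put $Y=\{y:V(y)\ge\theta\}$. This set is disjoint from $\mathcal D$, so the path from $x$ given by (H2) leaves $Y$ at some step $y\to y'$. Then

$$\nu(x)\lesssim\nu(y)\lesssim\mu(y)P(y,y')\le\sum_{v\notin Y,\;w\in Y}\mu(v)P(v,w)\lesssim\sum_{v\notin Y}\nu(v)\,\varepsilon^{\theta-V(v)}\lesssim\mu(\mathcal D)\,\varepsilon^{\theta}.$$

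The five steps use, in order, (3), the likeliness of $y\to y'$, equation (1), (H3), and the induction hypothesis. ∎

### B. Proof of Theorem 1

Let $\mathcal D$ be the set of states in which every agent is discontent. For a state $x$ with profile $s$, define

$$h(x)=\begin{cases}0&\text{if }x\text{ is not settled},\\ c&\text{if }x\text{ is settled and }s\notin\mathcal E,\\ d&\text{if }x\text{ is an equilibrium state},\end{cases}\qquad \Phi(x)=\sum_{i\text{ content in }x}\bigl(1-U_i(s)\bigr).$$

Thus $0\le\Phi\le n$, and $\Phi=n-W(s)$ on settled states. Let $\Phi^*$ be the minimum of $\Phi$ over equilibrium states, with $\Phi^*=\infty$ if there are none. We will apply Lemma 1 to the capped potential

$$V=\min\{\Phi,\;\Phi^*+2c-d\}.$$

Part 1 removes the sampling error. Parts 2 and 3 verify (H1)–(H3), and Part 4 compares stationary probabilities.

*Part 1: Removing the sampling error*

Call a period *accurate* if, for every phase, agent $i$ and profile $s\in S$, the average payoff that $s$ would give $i$ on that phase's signals differs from $U_i(s)$ by less than $\varepsilon/2$. This event depends only on the signals, so it is independent of the agents' private randomness.

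Hoeffding's inequality [6] states that the mean of $m$ independent $[0,1]$-valued variables differs from its expectation by at least $\lambda$ with probability at most $2e^{-2m\lambda^2}$. A period is therefore inaccurate with probability at most

$$6n|S|\exp\bigl(-\tfrac12\varepsilon^{1-nc}\bigr).$$

Since $nc>1$, this is smaller than every power of $\varepsilon$. All the transition bounds below are powers of $\varepsilon$, so we may prove them conditionally on an accurate sequence of signals.

Take $2\varepsilon$ smaller than every nonzero difference $|U_i(s)-U_i(s')|$. In an accurate period the following hold.

- An experimenter keeps its trial exactly when $U_i(s^t)>U_i(s^b)$.
- A content non-experimenter becomes discontent if $U_i(s^a)<U_i(s^b)$, and otherwise only spontaneously.
- A discontent agent becomes content with probability $\asymp\varepsilon^{1-U_i(s^a)}$, because $\varepsilon^{\pm\varepsilon/2}\to1$.
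- A discontent agent stays discontent with probability $\gtrsim1$, because $\kappa<1$ or all payoffs are below 1.

*Part 2: Upper bounds on transitions*

Leaving a settled state requires an experiment or spontaneous discontent, which has probability $\lesssim\varepsilon^c$. At an equilibrium state a lone experiment is rejected, so leaving has probability $\lesssim\varepsilon^{2c}+\varepsilon^d\lesssim\varepsilon^d$. This proves (H1), which is trivial at unsettled states.

**Lemma 2.** *Let $\Delta=\Phi(y)-\Phi(x)>0$.*

*(a) If $x$ is settled, then $P(x,y)\lesssim\varepsilon^{2c}$.*

*(b) If $x$ is not an equilibrium state, then $P(x,y)\lesssim\varepsilon^{h(x)+\Delta}$.*

*Proof.* A content non-experimenter never increases its contribution to $\Phi$. Either its payoff does not fall, or it becomes discontent and its term disappears.

Suppose $x$ is settled. A lone experimenter does not increase its contribution either, since it gains payoff or leaves the profile unchanged. So an increase in $\Phi$ requires two experiments. This proves (a). It also proves (b) for settled $x$, because $2c>c+n\ge c+\Delta$.

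Suppose $x$ is unsettled. The probability that anyone experiments is $\lesssim\varepsilon^c\le\varepsilon^\Delta$. If nobody does, the increase must come from the set $I$ of agents that are discontent in $x$ and content in $y$. Writing $s'$ for the profile of $y$, we get $\sum_{i\in I}(1-U_i(s'))\ge\Delta$. Given $s'$, these agents all become content with probability $\lesssim\prod_{i\in I}\varepsilon^{1-U_i(s')}\le\varepsilon^\Delta$. ∎

To check (H3), let $V(y)>V(x)$. Then $V(x)$ is below the cap, so $V(x)=\Phi(x)$ and $V(y)-V(x)\le\Phi(y)-\Phi(x)$. If $x$ is not an equilibrium state, Lemma 2(b) gives (H3). If it is, then $V(x)\ge\Phi^*$, so $h(x)+V(y)-V(x)\le d+(2c-d)=2c$, and Lemma 2(a) gives (H3).

*Part 3: Likely paths to full discontent*

**Lemma 3.** *Condition (H2) holds.*

*Proof.* At an equilibrium state, with probability $\gtrsim\varepsilon^d$, nobody experiments and one agent becomes discontent spontaneously. This is a likely transition to an unsettled state. In the rest of the proof we use only periods without spontaneous discontent, a restriction that costs a factor tending to 1.

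At any other settled state, some agent has a profitable fixed action. It alone experiments with that action with probability $\gtrsim\varepsilon^c$. Either another agent loses payoff and the new state is unsettled, or the new state is settled and has higher welfare. Welfare takes finitely many values, so repeating this step leads to an unsettled state or an equilibrium state.

It remains to enlarge the discontent set $J$ when $\emptyset\ne J\ne N$. Let $s$ be the current profile. For any prescribed strategies, with probability $\gtrsim1$ the agents in $J$ draw them and stay discontent while nobody experiments. Such a transition is likely.

Let $a$ be the action profile that $s$ plays on $[0,1/\Omega)$, an interval on which every strategy is constant. Choose $i\notin J$ and $a_J'$ as in Definition 1. For $j\in J$, consider the two strategies of length $\Omega$

$$(a_j,a_j,\dots,a_j)\qquad\text{and}\qquad(a_j',a_j,\dots,a_j).$$

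Against $s_{-J}$, the two resulting joint choices of $J$ give agent $i$ payoffs that differ by $\bigl(U_i(a_J',a_{-J})-U_i(a)\bigr)/\Omega\neq0$.

Let $J$ first draw the choice that is better for $i$. If the discontent set has not grown, let $J$ draw the other choice in the next period. Then $i$ loses payoff and becomes discontent. So at most two likely transitions enlarge $J$, and repeating this reaches $\mathcal D$. ∎

*Part 4: Comparing stationary probabilities*

Let $x^*$ be a settled state whose profile is an efficient equilibrium if $\mathcal E\ne\emptyset$, and a maximizer of $W$ otherwise. In both cases $V(x^*)=\Phi(x^*)$.

From any state in $\mathcal D$, the agents draw this profile and all become content with probability $\gtrsim\varepsilon^{\Phi(x^*)}$. By (H1) and (1) with $Y=\{x^*\}$,

$$\mu(x^*)\,\varepsilon^{h(x^*)}\gtrsim\mu(\mathcal D)\,\varepsilon^{V(x^*)}.$$

Put $g=V-h$. Combining this bound with Lemma 1 gives

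$$\mu(x)\lesssim\varepsilon^{\,g(x)-g(x^*)}\,\mu(x^*)\qquad\text{for all }x\in X.\tag{4}$$

So $\mu(x)\to0$ whenever $g(x)>g(x^*)$.

- *Suppose $\mathcal E\neq\emptyset$.* Then $g(x^*)=\Phi^*-d\le n-d<-c$, whereas $g(x)\ge-c$ unless $x$ is an equilibrium state. At an equilibrium state, $g(x)-g(x^*)=\min\{\Phi(x)-\Phi^*,\,2c-d\}$. This is positive if the equilibrium is inefficient and $d<2c$.
- *Suppose $\mathcal E=\emptyset$.* Then $V=\Phi$ and $g(x^*)\le n-c<0$, whereas $g\ge0$ at unsettled states. At a settled state with profile $s$, we have $g(x)-g(x^*)=\max_SW-W(s)$.

In each assertion of Theorem 1, the settled states with a profile in the claimed set therefore have total stationary probability tending to 1.

Finally, fix a small $\varepsilon$. Every state leads through $\mathcal D$ to $x^*$, and $P(x^*,x^*)>0$. The chain thus has a single recurrent class, which is aperiodic. Hence $\mu$ is unique, and the distribution of the state converges to $\mu$ from any start. A period that begins in a settled state uses the baseline profile at every time step with probability at least $1-n\varepsilon^c$. For the claimed set $S'$, this gives

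$$\liminf_{t\to\infty}\Pr[s(t)\in S']\ge(1-n\varepsilon^c)\,\mu\{x:x\text{ is settled with profile in }S'\}.$$

The right side tends to 1 as $\varepsilon\to0$, which proves Theorem 1. ∎

### C. Proof of Theorem 2

Here $d=2c$, so $h(x)=k(s)c$ at a settled state with profile $s$. Each arc of the graph gives a likely transition between the corresponding settled states. By (4) and the comparisons that follow it, every efficient equilibrium state $x^*$ satisfies $\mu(x)\lesssim\mu(x^*)$ for all $x$, and hence $\mu(x^*)\gtrsim1$. All equilibrium states have the same value of $h$. So (3) gives $\mu(y)\gtrsim1$ for every equilibrium state $y$ with a reachable profile.

States that are not equilibrium states have vanishing probability by Part 4. It remains to treat the equilibrium states in the set $Z$ of settled states with unreachable profiles.

Choose $0<\eta\le1-\max_{i,a}U_i(a)$ so that $\Phi$ takes no value in $(\Phi^*,\Phi^*+\eta)$. We claim that

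$$P(x,y)\lesssim\varepsilon^{h(x)+\eta}\qquad\text{for }x\notin Z,\ y\in Z.\tag{5}$$

If $x$ is unsettled, some discontent agent must become content, which has probability $\lesssim\varepsilon^\eta$. If $x$ is settled with profile $s$, an accurate period with at most $k(s)$ experiments that ends in a settled state follows an arc. Entering $Z$ therefore needs at least $k(s)+1$ experiments, which has probability $\lesssim\varepsilon^{h(x)+c}$. This proves (5).

Now redefine $V$ as $\min\{\Phi,\Phi^*+\eta\}$ on $Z$ and $\min\{\Phi,\Phi^*\}$ elsewhere. To check (H3), let $V(y)>V(x)$, so that $V(x)<\Phi^*+\eta$. If $V(x)=\Phi(x)$ and $x$ is not an equilibrium state, Lemma 2(b) applies as before.

Otherwise, either $V(x)<\Phi(x)$, or $x$ is an equilibrium state with $\Phi(x)<\Phi^*+\eta$ and is therefore efficient. In both cases $x\notin Z$ and $V(x)=\Phi^*$. Then $y\in Z$ and $V(y)-V(x)\le\eta$, so (5) gives (H3).

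Thus (4) holds with the new $V$. An equilibrium state in $Z$ is inefficient, so it has $V=\Phi^*+\eta$, and its stationary probability is $\lesssim\varepsilon^\eta$.

If every reachable equilibrium is efficient, (A) follows as at the end of Part 4. If some reachable equilibrium is inefficient, it is played in late evaluation phases with probability bounded away from zero as $\varepsilon\to0$, and (A) fails. ∎
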